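# Adaptive Power Method: A Short Convergence Proof from Accumulated Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The Adaptive Power Method (APM) of Shin, Zhao and Shomorony (2023) estimates the top eigenvector of a symmetric matrix from adaptively sampled entries. Its convergence was proved by verifying two noise conditions at every iteration and then invoking the noisy power method theorem of Hardt and Price (2014). We give a direct proof that needs neither those conditions nor that theorem. Without normalization, the difference between APM and the exact power method is a sum of martingale differences, and geometric series bound its variance. One concentration inequality, which we prove in a few lines, finishes the argument. The algorithm, budget, threshold, order of the iteration count and accuracy are those of the original theorem, and every positive spectral gap is covered.

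**Keywords:** Adaptive sampling, Eigenvector estimation, Martingales

## 1. Introduction

Each step of the power method reads all $n^2$ entries of a matrix $A$. When entries are costly to observe, one can instead estimate each matrix-vector product from a sample. Shin, Zhao and Shomorony (2023) proposed sampling more heavily in the columns where the current iterate is large. Their method is Algorithm 1.

---

**Algorithm 1** Adaptive Power Method (Shin et al., 2023)

**Input:** symmetric matrix $A$, budget $B$, iteration count $L$, threshold $c>0$

1. Draw $\boldsymbol x_0$ uniformly from the unit sphere of $\mathbb R^n$.
2. For $\ell=1,\dots,L$:
   - Set $p_j^{(\ell)}=\min\big[\frac{B}{nL}\max(x_{(\ell-1)j}^2,c^2),\,1\big]$.
   - Draw independent $I_{ij}^{(\ell)}\sim\mathrm{Bern}(p_j^{(\ell)})$ for $i,j\in[n]$, and set $[A^{(\ell)}]_{ij}=a_{ij}I_{ij}^{(\ell)}/p_j^{(\ell)}$.
   - Set $\boldsymbol x_\ell=A^{(\ell)}\boldsymbol x_{\ell-1}/\|A^{(\ell)}\boldsymbol x_{\ell-1}\|$, or $\boldsymbol x_\ell=\boldsymbol 0$ if the denominator vanishes.
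3. Return $\boldsymbol x_L$.

---

The following special case shows what their guarantee provides. The general statement is Theorem 2.

**Theorem 1 (Informal; Shin et al., 2023)** *If the two largest singular values of a symmetric binary matrix differ by $\Theta(n)$, then APM finds the top eigenvector to accuracy $\epsilon$ using $O(\log(n/\epsilon))$ iterations and $O(n\epsilon^{-2}\log^2(n/\epsilon))$ samples.*

The original proof has two layers. Two separate Bernstein computations bound the norm of each iteration's noise and its component along the top eigenvector. The noise is then treated as adversarial and passed to the analysis of Hardt and Price (2014), which consists of a contraction lemma for angles, an induction, and an initialization bound.

We keep using the fact that the noise has mean zero. The unnormalized iterate is exactly the noiseless iterate plus the accumulated sampling errors, and we show that these errors stay below an explicit envelope. There is no recursion for angles, no separate concentration argument along the top eigenvector, and no union bound over rows.

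**Brief summary of related work:** The expansion of unnormalized iterates appears in Lu and Wang (2020). The concentration inequality and its proof are due to Pinelis (1994). Section 3 gives further credits and comparisons.

**Notation:** The matrix $A=(a_{ij})\in[-1,1]^{n\times n}$ is symmetric, with $n\ge2$ and singular values $\sigma_1>\sigma_2\ge\dots\ge\sigma_n$. This includes binary matrices. Replacing $A$ by $-A$ changes only the signs of the iterates, so we may assume $A\boldsymbol u_1=\sigma_1\boldsymbol u_1$ for a unit vector $\boldsymbol u_1$. Put
$$\gamma=\frac{\sigma_1-\sigma_2}{\sigma_1}\in(0,1],\qquad M=\frac{A}{\sigma_1},$$
and let $P$ be the orthogonal projection onto $\boldsymbol u_1^\perp$. Thus $M$ fixes $\boldsymbol u_1$ and has norm $1-\gamma\le e^{-\gamma}$ on $\boldsymbol u_1^\perp$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, the standard basis vectors are $\boldsymbol e_i$, and $[n]=\{1,\dots,n\}$.

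**Outline:** Section 2 states the theorem and derives it from two lemmas. Section 3 discusses earlier work, and Section 4 concludes. Appendix A proves the main lemma, and Appendix B proves the concentration inequality.

## 2. Convergence of the Adaptive Power Method

We prove Theorem 2 of Shin et al. (2023) in the following explicit form. The constants are not optimized.

**Theorem 2** *Let $0<\epsilon\le1$, $\tau\ge1$, $\alpha>0$ and $K\ge2$. Run Algorithm 1 with*
$$L=\frac{K\sigma_1}{\sigma_1-\sigma_2}\log\frac{n\tau}{\epsilon}\in\mathbb N,\qquad B=\frac{\sigma_1}{(\sigma_1-\sigma_2)^3}\frac{n^3}{\epsilon^2}\log^2\frac{n\tau}{\epsilon},\qquad c=\frac{\sqrt\alpha\,(\sigma_1-\sigma_2)}{n^{3/2}}.$$
*Then*
$$\|\boldsymbol u_1-\langle\boldsymbol u_1,\boldsymbol x_L\rangle\boldsymbol x_L\|\le\epsilon,$$
*except with probability at most*
$$\frac1\tau+2Le^{-\beta L}\ \le\ \frac1\tau+\frac4\beta\,n^{-\beta},\qquad\text{where }\ \beta=\frac{\min(1,\sqrt\alpha)}{1280\,K^3\max(1,\epsilon\tau)^2}.\tag{1}$$

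**Relation to the original statement:** Some $K\in[2,4]$ always makes $L$ an integer. Shin et al. take $\alpha$ to be a constant and $\tau,\epsilon$ to be fixed parameters (see their Lemma 3). Under that convention, (1) is their failure probability $\tau^{-\Omega(1)}+n^{-\Omega(1)}$. The exponent of $n$ depends on $\tau$ and $\epsilon$, as does the exponent in their Appendix C. It does not depend on $n$ or $A$.

**Unnormalized iterates:** Define
$$\boldsymbol z_0=\boldsymbol x_0,\qquad \boldsymbol z_\ell=\sigma_1^{-1}A^{(\ell)}\boldsymbol z_{\ell-1}.$$
By induction, $\boldsymbol z_\ell=\|\boldsymbol z_\ell\|\boldsymbol x_\ell$. Without sampling, $\boldsymbol z_t$ would equal $M^t\boldsymbol x_0$. We need accuracy $\epsilon$ only in directions orthogonal to $\boldsymbol u_1$, so we weight the difference by
$$W=\boldsymbol u_1\boldsymbol u_1^\top+\epsilon^{-1}P.$$
The main lemma says that APM tracks the exact power method.

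**Lemma 3** *In the setting of Theorem 2, fix a unit vector $\boldsymbol x_0$ with $\mu:=|\langle\boldsymbol u_1,\boldsymbol x_0\rangle|\ge1/(\tau\sqrt n)$. Let $r_t=\max(\mu,e^{-\gamma t/2})$. With probability at least $1-2Le^{-\beta L}$,*
$$\|W(\boldsymbol z_t-M^t\boldsymbol x_0)\|\le r_t/4\qquad\text{for all }t\in[L].\tag{2}$$

Appendix A contains the proof. A standard estimate supplies the hypothesis on $\boldsymbol x_0$.

**Lemma 4** *A uniformly random unit vector satisfies $|\langle\boldsymbol u_1,\boldsymbol x_0\rangle|\ge1/(\tau\sqrt n)$ with probability at least $1-1/\tau$.*

**Proof** Write $\boldsymbol x_0=\boldsymbol g/\|\boldsymbol g\|$ with $\boldsymbol g$ standard Gaussian. The inequality fails exactly when $|\langle\boldsymbol u_1,\boldsymbol g\rangle|<\|P\boldsymbol g\|/\sqrt{n\tau^2-1}$. The variable $\langle\boldsymbol u_1,\boldsymbol g\rangle$ is independent of $P\boldsymbol g$ and has density at most $1/2$. The failure probability is therefore at most
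$$\frac{\mathbb E\|P\boldsymbol g\|}{\sqrt{n\tau^2-1}}\le\sqrt{\frac{n-1}{n\tau^2-1}}\le\frac1\tau.\qquad\blacksquare$$

**Proof of Theorem 2** By the two lemmas, $\mu\ge1/(\tau\sqrt n)$ and (2) both hold except with probability $1/\tau+2Le^{-\beta L}$. Assume that they hold. Since $K\ge2$,
$$\|PM^L\boldsymbol x_0\|\le e^{-\gamma L}\le\Big(\frac{\epsilon}{n\tau}\Big)^2\le\frac{\epsilon^2\mu^2}{2}.$$
In particular $r_L=\mu$. Taking the two components of (2) at $t=L$ gives
$$|\langle\boldsymbol u_1,\boldsymbol z_L\rangle|\ge\mu-\frac\mu4=\frac{3\mu}4,\qquad \|P\boldsymbol z_L\|\le\frac{\epsilon\mu}{2}+\frac{\epsilon\mu}{4}=\frac{3\epsilon\mu}4.$$
Hence $\boldsymbol z_L\ne\boldsymbol 0$, and
$$\|\boldsymbol u_1-\langle\boldsymbol u_1,\boldsymbol x_L\rangle\boldsymbol x_L\|=\sqrt{1-\langle\boldsymbol u_1,\boldsymbol x_L\rangle^2}=\frac{\|P\boldsymbol z_L\|}{\|\boldsymbol z_L\|}\le\epsilon.$$
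The inequality in (1) follows from $L\le(2/\beta)e^{\beta L/2}$ and $L\ge2\log n$. $\blacksquare$

**Remark 5 (Other budgets)** The budget enters the proof only through Proposition 7 in Appendix A. Replacing $B$ by $mB$, for any $m>0$, divides both bounds there by $m$. The same proof then gives failure probability at most
$$1/\tau+2Le^{-m\beta L}.$$
For $\tau\le1/\epsilon$, the exponent $\beta$ is already independent of $\tau$ and $\epsilon$. For larger $\tau$, taking $m=(\epsilon\tau)^2$ restores this independence. We do not claim an exponent uniform over all $\tau$ at $m=1$.

## 3. Related Work

The only earlier proof of Theorem 2 that we know is that of Shin et al. (2023), which rests on Lemma 2.3, Theorem 2.4 and Lemma 2.5 of Hardt and Price (2014, arXiv version). We retain two elementary ingredients and reprove both. Our Proposition 7 is essentially the single-entry estimate in Proposition 7 of Shin et al., and Lemma 4 is a one-vector form of the usual initialization bound. The use of different tolerances along and orthogonal to $\boldsymbol u_1$ also goes back to Hardt and Price. The calculation in Appendix C of Shin et al. assumes $\sigma_1-\sigma_2=\Omega(\sqrt n\log n)$ and treats $\log L$ as $o(\log n)$. Neither assumption is needed here, because the accumulated error has a tail exponentially small in $L$.

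The closest argument is that of Lu and Wang (2020). They expand unnormalized inexact power iterates as the exact iterate plus propagated martingale errors, as we do in (3). They then use second moments and $\ell_1$ growth bounds, and their sampling requirement contains a factor $(\|A\|_1/\|A\|_2)^{2L}$, where the norms are operator norms. We control the size of the iterates by the envelope $r_t$ instead. Capping the iterates at this envelope is a version of the standard stopping-time method, developed systematically for learning algorithms by Chou et al. (2020).

Among recent analyses, Aguié et al. (2026) treat the accelerated noisy power method under per-iteration conditions of the Hardt–Price type. Ene and Nguyen (2026) give a short martingale proof based on a logarithmic potential. Their result concerns Gaussian noise and gives a gap-free bound on the Rayleigh quotient with constant probability, so it does not yield Theorem 2.

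## 4. Discussion and Conclusion

The convergence of APM follows from one exact expansion, one variance sum and one concentration inequality. Summing the errors before bounding them also captures cancellation between iterations. For fixed $\tau$, $\alpha$ and $K$, take $m=\log(2nL)/(\beta L)$ in Remark 5. The failure probability is then at most $1/\tau+1/n$, with budget
$$O\!\left(\frac{n^3}{\epsilon^2(\sigma_1-\sigma_2)^2}\,\log\frac{n\tau}{\epsilon}\,\log(nL)\right).$$
Up to the change in one logarithm, this saves a factor $\sigma_1/(\sigma_1-\sigma_2)$. Shin et al. (2023, Section 6) proposed improving this gap dependence as future work. Our argument requires fresh samples at each iteration, and we make no claim about their variants with sample reuse or variance minimization.

## Appendix A. Proof of Lemma 3

We use the following form of Bernstein's inequality for vectors. It is a special case of Pinelis (1994, Theorem 3.1), and Appendix B proves it.

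**Lemma 6** *Let $\boldsymbol d_1,\dots,\boldsymbol d_N\in\mathbb R^n$ be martingale differences, and let $\delta>0$. Suppose $\|\boldsymbol d_k\|\le\delta$ and $\mathbb E[\|\boldsymbol d_k\|^2\mid\text{past}]\le v_k$, for constants $v_k$ with $\sum_kv_k\le\delta$. Then*
$$\Pr\Big(\Big\|\sum_k\boldsymbol d_k\Big\|\ge\frac14\Big)\le2e^{-1/(64\delta)}.$$

Reveal the indicators $I_{ij}^{(\ell)}$ in lexicographic order of $(\ell,i,j)$. The error contributed by one entry is
$$\xi_{\ell ij}=\sigma_1^{-1}\big([A^{(\ell)}]_{ij}-a_{ij}\big)\,x_{(\ell-1)j}.$$

**Proposition 7** *Given the past, $\xi_{\ell ij}$ has mean zero, and*
$$\mathbb E[\xi_{\ell ij}^2\mid\text{past}]\le\frac{nL}{B\sigma_1^2}=\frac{K^2\gamma\epsilon^2}{n^2L},\qquad|\xi_{\ell ij}|\le\frac{nL}{Bc\sigma_1}=\frac{K^2\epsilon^2}{L\sqrt{\alpha n}}.$$

**Proof** Dropping indices, $\xi=\sigma_1^{-1}ax\,(I/p-1)$ with $|a|\le1$. If $p=1$, then $\xi=0$. Otherwise $p$ is at least both $\frac B{nL}x^2$ and $\frac B{nL}c|x|$. The variable $I/p-1$ has mean zero, and both its variance and its absolute value are at most $1/p$. This gives the two inequalities. For the equalities, substitute $B=n^3L^2/(K^2\sigma_1^2\gamma\epsilon^2)$ and $c=\sqrt\alpha\,\gamma\sigma_1n^{-3/2}$. $\blacksquare$

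**Expanding the error:** Unrolling $\boldsymbol z_\ell=M\boldsymbol z_{\ell-1}+\|\boldsymbol z_{\ell-1}\|\sum_{i,j}\xi_{\ell ij}\boldsymbol e_i$ gives
$$\frac{W(\boldsymbol z_t-M^t\boldsymbol x_0)}{r_t}=\sum_{\ell=1}^t\sum_{i,j}\frac{\|\boldsymbol z_{\ell-1}\|}{r_t}\,\xi_{\ell ij}\,WM^{t-\ell}\boldsymbol e_i.\tag{3}$$
Let $\boldsymbol S_t$ be the right side with each $\|\boldsymbol z_{\ell-1}\|$ replaced by $\min(\|\boldsymbol z_{\ell-1}\|,2r_{\ell-1})$. For each fixed $t$, the summands of $\boldsymbol S_t$ are martingale differences.

It suffices to show that $\|\boldsymbol S_t\|\le1/4$ for all $t\in[L]$, with the stated probability. Indeed, on this event suppose that $\|\boldsymbol z_\ell\|\le2r_\ell$ for all $\ell<t$, which is true for $t=1$. Then $\boldsymbol S_t$ equals (3), so (2) holds at time $t$. Since $\|\boldsymbol v\|\le\|W\boldsymbol v\|$ for every $\boldsymbol v$, and $\|M^t\boldsymbol x_0\|^2\le\mu^2+e^{-2\gamma t}\le2r_t^2$, we get
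$$\|\boldsymbol z_t\|\le(\sqrt2+\tfrac14)\,r_t\le2r_t.$$
This continues the induction.

**Summing the variances:** Fix $t\in[L]$ and put $\kappa=\max(1,\epsilon\tau)$. For $\ell\in[t]$, the spectrum of $M$ and the definition of $r_t$ give
$$\|WM^{t-\ell}\|_F^2\le1+\frac n{\epsilon^2}e^{-2\gamma(t-\ell)},\qquad\frac{r_{\ell-1}^2}{r_t^2}\le\min\Big(1+n\tau^2e^{-\gamma(\ell-1)},\ e^{\gamma(t-\ell+1)}\Big).$$
Multiply the first term of the Frobenius bound by the first entry of the minimum, and the second term by the second entry. Since $e^\gamma\le3$,
$$b_\ell:=\frac{\epsilon^2}{n}\,\frac{r_{\ell-1}^2}{r_t^2}\,\|WM^{t-\ell}\|_F^2\ \le\ \frac{\epsilon^2}n+\epsilon^2\tau^2e^{-\gamma(\ell-1)}+3e^{-\gamma(t-\ell)}.$$
We have $\sum_{k\ge0}e^{-\gamma k}\le2/\gamma$ and $\gamma L=K\log(n\tau/\epsilon)\le Kn\tau/\epsilon$. Therefore
$$b_\ell\le5\kappa^2,\qquad\gamma\sum_{\ell=1}^tb_\ell\le K\epsilon\tau+2\epsilon^2\tau^2+6\le5K\kappa^2.$$

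Now apply Proposition 7, using $\sum_i\|WM^{t-\ell}\boldsymbol e_i\|^2=\|WM^{t-\ell}\|_F^2$. Each summand of $\boldsymbol S_t$ has norm at most
$$\frac{2K^2\epsilon\sqrt{b_\ell}}{L\sqrt\alpha}\le\frac{5K^2\kappa}{L\sqrt\alpha}.$$
The conditional second moments of the summands have deterministic bounds whose sum is
$$\sum_{\ell=1}^t\frac{4r_{\ell-1}^2}{r_t^2}\cdot\frac{K^2\gamma\epsilon^2}{n^2L}\cdot n\|WM^{t-\ell}\|_F^2=\frac{4K^2\gamma}{L}\sum_{\ell=1}^tb_\ell\le\frac{20K^3\kappa^2}{L}.$$
Both quantities are at most $\delta=1/(64\beta L)$. Lemma 6 gives $\Pr(\|\boldsymbol S_t\|\ge1/4)\le2e^{-\beta L}$, and a union bound over $t\in[L]$ proves Lemma 3. $\blacksquare$

## Appendix B. Proof of Lemma 6

We follow Pinelis's argument. The function $f(\boldsymbol v)=\cosh\|\boldsymbol v\|$ is smooth. Its Hessian has eigenvalues $\cosh\|\boldsymbol v\|$ and $\sinh\|\boldsymbol v\|/\|\boldsymbol v\|$, both at most $f(\boldsymbol v)$. Also $f(\boldsymbol v+\boldsymbol h)\le e^{\|\boldsymbol h\|}f(\boldsymbol v)\le2f(\boldsymbol v)$ when $\|\boldsymbol h\|\le1/8$. For such $\boldsymbol h$, Taylor's theorem gives
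$$f(\boldsymbol v+\boldsymbol h)\le(1+\|\boldsymbol h\|^2)f(\boldsymbol v)+\langle\nabla f(\boldsymbol v),\boldsymbol h\rangle.$$
Set $\theta=1/(8\delta)$ and apply this successively with $\boldsymbol v=\theta\sum_{k'<k}\boldsymbol d_{k'}$ and $\boldsymbol h=\theta\boldsymbol d_k$. The linear terms have conditional mean zero, so
$$\mathbb Ef\Big(\theta\sum_k\boldsymbol d_k\Big)\le\prod_k(1+\theta^2v_k)\le e^{\theta^2\delta}.$$
Since $\cosh(\theta/4)\ge e^{\theta/4}/2$, Markov's inequality bounds the required probability by $2e^{\theta^2\delta-\theta/4}=2e^{-1/(64\delta)}$. $\blacksquare$
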